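# Adversarial Robustness in the Quantum Model without Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Barooti, Głuch and Urbanke showed that a learner can certify quantum test examples supplied by an adversary, provided that it has first learned a generative model of the data. We remove this assumption. Our learner keeps a number of quantum training examples that depends neither on the dimension nor on the number of test examples.

Our first result is that $\mathrm{poly}(1/\epsilon)$ copies of an unknown state $|\psi\rangle$ suffice to perform the measurement $\{|\psi\rangle\langle\psi|,\,I-|\psi\rangle\langle\psi|\}$ online, with average error $\epsilon$, on arbitrarily many adaptively chosen and entangled inputs. The methods known to us need a number of copies that grows polynomially with the number of inputs or with the dimension. We show that such growth is unavoidable if the error must be small in every round.

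Our second result concerns $T$ untrusted registers, of which a fraction $p$ is authentic. For large $T$, we prove that $\Theta(1/(p\eta^4))$ training examples are necessary and sufficient to extract $\Omega(pT)$ fresh samples within Hellinger distance $\eta$ of the true distribution.

Both protocols run in polynomial time and are sound against unbounded adversaries. They build their reference frame from the adversary's own registers.

## 1 Introduction

A defense against adversarial examples is most convincing when it does not restrict the adversary's perturbations. Goldwasser et al. [2020] and Goel et al. [2023] obtain such defenses by letting the learner abstain. Their guarantees depend on the VC dimension of the concept class.

Barooti, Głuch and Urbanke [2021] proposed a different route. In their model nature emits the state $|\psi_{\mathcal D}\rangle=\sum_x\sqrt{\mathcal D(x)}|x\rangle$, and the adversary must convince the learner that the examples it delivers are distributed according to $\mathcal D$. They pose the question for an unknown $\mathcal D$, but their protocols compare the adversary's states with the output of a circuit that already generates $\mathcal D$ approximately. In general, learning such a circuit takes $2^{\Omega(n)}$ examples. Recent protocols for verifying quantum sampling [Kalai et al., 2026; Chung et al., 2026] also start from a circuit.

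The obvious substitute is to store $m$ quantum training examples and compare the $T$ test examples with them. This is a programmable measurement [Chabaud et al., 2018], and the same idea underlies the quantum coins of Behera and Sattath [2020]. The difficulty is that each comparison disturbs the stored copies.

Bartlett et al. [2006] showed that a reference of $m$ spins, used in the natural way, lasts for $\Theta(\epsilon m^2)$ measurements of maximally mixed inputs. Polarized inputs drag it away faster [Poulin and Yard, 2007]. Ji et al. [2018] handle $T$ arbitrary uses with error $O(T/\sqrt m)$. Tomography avoids the wear but needs $\Omega(2^n)$ copies. Every method we know of thus needs $\min(T,2^n)^{\Omega(1)}$ copies. Monràs et al. [2017] even proved that, as $T\to\infty$, a learner whose answer on one test instance does not depend on the others may as well measure its training set first.

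We show that a *constant* number of copies suffices when the learner stores the test registers and reuses them (Theorem 2). Consequently, in the quantum model every concept can be classified robustly under every distribution, with no dependence on a VC dimension (Corollary 1). We also determine, up to a constant factor, how many training examples are needed to certify samples when most of the stream is corrupted (Theorems 3 and 4). This is a quantum counterpart of the semi-verified model of Charikar et al. [2017].

Several of our tools have close relatives.

- Discarding antisymmetric subsystems is the basic move of purity amplification and Schur sampling [Cirac et al., 1999; Li et al., 2026; Bene Watts et al., 2026; Brahmachari et al., 2026]. Purity amplification takes i.i.d. inputs and targets an eigenvector of their state. Our inputs are adversarial, and the target need not be an eigenvector of their average.
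- We analyze this move as a quantum version of the sketches of Misra and Gries [1982] and Liberty [2013]. The discarded mass goes into a regularizer, as in Luo et al. [2019]. Our potential is modeled on online ridge regression [Azoury and Warmuth, 2001].
- Our labelling and compression steps are related to random purification [Tang et al., 2025] and random dimension reduction [Lowe and Tan, 2026].

## 2 Preliminaries

A *register* is a system with Hilbert space $\mathcal H=(\mathbb C^2)^{\otimes n}$. We write $\psi=|\psi\rangle\langle\psi|$ and omit tensor factors of the identity. The Hellinger distance is given by $d_H^2(\mathcal P,\mathcal Q)=1-\sum_x\sqrt{\mathcal P(x)\mathcal Q(x)}$. It is a metric, its square is convex, and $2d_H^2(\mathcal P,\mathcal Q)\le\|\mathcal P-\mathcal Q\|_1$.

At any point of a protocol, $\Phi$ denotes a purification of the state of all systems, and $\langle X\rangle=\langle\Phi|X|\Phi\rangle$. The *record* is the verifier's classical data. We treat functions of the record as diagonal operators.

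Let $S_{ab}$ swap the registers $a$ and $b$. For a set $Q$ of registers and $a\notin Q$, put
$$\Sigma_a^Q=\sum_{b\in Q}S_{ab}.$$
This operator commutes with all permutations of $Q$. An operation on $Q$ and a workspace is *blind* if each of its Kraus operators is a sum of terms (permutation of $Q$) $\otimes$ (operator on the workspace). These Kraus operators commute with $\Sigma_a^Q$.

Schur–Weyl duality gives $\mathcal H^{\otimes Q}=\bigoplus_\mu\mathcal V_\mu\otimes\mathcal S_\mu$. Here $\mu$ ranges over Young diagrams, called *shapes*, and permutations act on $\mathcal S_\mu$. We say that $Q$ has *height* at most $h$ if its state is supported on shapes with at most $h$ rows. Blind operations preserve every shape subspace.

**Fact 1** (see Okounkov and Vershik [1996] for (i) and (ii), and Beals [1997] and Harrow [2005] for (iii)).

(i) If $Q$ has shape $\mu$, then every subset of $Q$ is supported on shapes contained in $\mu$, and $Q\cup\{a\}$ is supported on shapes obtained from $\mu$ by adding one box. The operator $\Sigma_a^Q$ acts as the column index minus the row index of that box. In particular, if $\mu$ has $h$ rows and $\mu_1$ columns, then $-h\preceq\Sigma_a^Q\preceq\mu_1$.

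(ii) $\mathcal S_\mu$ has an orthonormal basis indexed by standard tableaux. A basis vector is symmetric in any run of consecutive numbers lying in one row, and antisymmetric in any such run lying in one column.

(iii) Measuring $\mu$ and resetting $\mathcal S_\mu$ to a chosen tableau is a blind operation that takes polynomial time.

**Fact 2** (Guţă et al. [2020]). From $r$ copies of a unit vector $v\in\mathbb C^k$ one can compute, in polynomial time, a unit vector $\hat v$ with $\mathbb E[1-|\hat v^\dagger v|^2]=O(k/r)$.

All our operations can be implemented to any inverse-polynomial accuracy in polynomial time. Our final bounds leave room for these errors, and we ignore them below.

## 3 Overview

**Model.** The verifier $\mathbf V$ holds $m$ trusted copies of each of the unknown orthonormal states $|\psi_1\rangle,\dots,|\psi_c\rangle$. The prover $\mathbf P$ is unbounded and knows the states and the protocol. In round $t\in[T]$, $\mathbf P$ sends one register, which may be entangled with its memory $E_t$ and with earlier registers. Before the next round, $\mathbf V$ announces an answer $y_t\in[c]\cup\{\bot\}$.

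The *ideal* answer is the outcome of the measurement $\{\psi_1,\dots,\psi_c,I-\sum_y\psi_y\}$. Let $\mathrm{err}_t$ be the trace distance between the real state of $(y_t,E_t)$ and the state obtained by answering round $t$ ideally instead. The memory $E_t$ may contain the true label and all earlier answers. Hence $\mathrm{err}_t$ bounds the excess of any loss with values in $[0,1]$ in that round.

**Theorem 1 (Informal).** *With $m=\mathrm{poly}(c/\epsilon)$, an efficient verifier achieves $\frac1T\sum_t\mathrm{err}_t\le\epsilon$ for all $n$, all $T$ and all provers.*

**Protocol.** Suppose that $\psi$ matters in many rounds. Then the prover has supplied many registers that overlap with $\psi$. The verifier keeps them in a *pool* and uses the pool as its reference frame. There are three steps.

1. Whenever the pool contains an antisymmetric column of more than $k$ registers, $\mathbf V$ discards that column. What remains behaves as if it lay in a $k$-dimensional subspace. The verifier never learns this subspace.
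2. Using only controlled swaps, $\mathbf V$ turns the pool into a coordinate system for the subspace. A small group of pool registers can then map any new register into $\mathbb C^k$.
3. A few trusted copies reveal the coordinates of $\psi$.

A potential argument shows that, on average over the rounds, the inputs are nearly orthogonal to the part of $\psi$ that the pool misses. The potential is *exactly* invariant under blind operations. Pool registers can therefore be reused any number of times. The coordinate system must be rebuilt from time to time, but only $\mathrm{poly}(k)$ times in total, and only these rebuilds consume trusted copies.

**Sampling.** The coordinates can also be used in the other direction. Once $\mathbf V$ knows the coordinates of $\psi$, it can extract from the pool many registers that are close to $\psi$. For $\psi=\psi_{\mathcal D}$, measuring them gives samples that are close to $\mathcal D$ even conditioned on all earlier samples. A verifier that replays its training set cannot meet this guarantee.

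**Discussion.** Unlike the final verifier of Barooti et al., ours is quantum, and it stores up to $O(T)$ registers besides its trusted copies. It knows $T$ in advance. The degree of the polynomial in Theorem 1 is large, and we have not optimized it. The guarantee is an average over rounds, which Theorem 5 shows to be necessary.

## 4 Adversarial Robustness Protocols

### 4.1 The Pool

Fix an integer $k\ge4$ and a real number $\lambda\ge4$. The pool starts empty, and a counter $\ell$ starts at $\lambda$. The pool changes through the *arrival* of a new register, through blind operations, and through the following procedure.

**Trim.** Measure the shape of the pool. If it has at most $k$ rows, stop. If it has $h>k$ rows, reset the tableau so that its first column is $1,\dots,h$. Discard these $h$ registers, increase $\ell$ by one, and repeat.

Our protocols will satisfy two conditions:
$$\text{there are at most }k\lambda\text{ arrivals, and the height never exceeds }\lambda/4.\tag{1}$$
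The first gives $\ell\le2\lambda$. For a register $a$ outside the pool, put
$$R_a=(\Sigma_a^{\rm pool}+\ell)^{-1}.$$
We use such inverses only on invariant subspaces on which the inverted operator is at least $\lambda/2$. Fix a state $|\psi\rangle$. Using an imaginary register $0$, define the potential
$$\Psi=\big\langle\,\langle\psi|_0\,R_0\,|\psi\rangle_0\,\big\rangle .$$

**Lemma 1.** *Assume (1). The potential starts at $1/\lambda$ and is nonnegative. Blind operations and actions of the prover leave it unchanged, and Trim does not increase it. The arrival of a register $a$ decreases it by at least*
$$\|\psi R_a\Phi\|^2-8/\lambda^3,$$
*where $\psi$ acts on $a$, and $R_a$ refers to the pool before the arrival.*

*Proof.* Nonnegativity follows from Fact 1(i). The Kraus operators of blind operations and of the prover commute with $\langle\psi|_0R_0|\psi\rangle_0$, so they preserve $\Psi$.

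Suppose that Trim discards a column $U$ and keeps a set $Q$. By Fact 1, the state lies in the subspace where $U$ is antisymmetric and $Q$ has height at most $\lambda/4$. Both $\Sigma_0^U$ and $\Sigma_0^Q$ preserve this subspace. On it we have $-\lambda/4\preceq\Sigma_0^U\preceq1$, and therefore
$$\lambda/2\preceq\Sigma_0^Q+\Sigma_0^U+\ell\preceq\Sigma_0^Q+(\ell+1).$$
Inversion reverses the order, so $\Psi$ does not increase.

For an arrival, work on the subspace where the old pool $Q$ has height at most $\lambda/4$. Put
$$S=S_{0a},\qquad R_0'=(\Sigma_0^Q+S+\ell)^{-1},\qquad R_a'=(\Sigma_a^Q+S+\ell)^{-1}.$$
Each of $R_0,R_a,R_0',R_a'$ has norm at most $2/\lambda$. We have $SR_0'=R_a'S$ and $R_0S=SR_a$. Moreover, $\Sigma_a^Q+S=\Sigma_a^{Q\cup\{0\}}$ commutes with the permutations of $Q\cup\{0\}$, so $R_a'$ commutes with $R_0$. Hence
$$R_0-R_0'=R_0SR_0'=R_0R_a'S=R_a'R_0S=R_a'SR_a.$$
Since $\|R_a'-R_a\|\le4/\lambda^2$, this operator is within $8/\lambda^3$ of $R_aSR_a$. Finally, $\langle\psi|_0R_aSR_a|\psi\rangle_0=R_a\psi R_a$. ∎

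### 4.2 Coordinates from Untrusted Registers

Let $c\le k\le s$, and put $\psi_0=I$. We write $u\approx v$ for numbers or vectors whose difference has norm at most $k^{O(1)}/\sqrt s$, with an absolute constant in the exponent. In this subsection we condition on the outcomes of Trim. All bounds are uniform in these outcomes.

**Label.** After Trim, the pool has a known shape $\mu$ with at most $k$ rows. Reset the tableau to the one filled row by row, so that each row is symmetric. Attach to every register a workspace system $\mathbb C^k$, its *label*. Prepare the labels in the uniform superposition of all strings in which each $i$ occurs $\mu_i$ times. Controlled on the string, move the registers of row $i$ to the positions labelled $i$.

This operation is blind. Because each row was symmetric, the labelled registers now lie in the symmetric subspace of $(\mathcal H\otimes\mathbb C^k)^{\otimes|\mu|}$. A labelled register is *unused* until some operation acts on it. The unused registers stay in their symmetric subspace, whatever happens to other systems.

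For a set $Q$ of $N$ unused registers, $0\le y\le c$ and $i,j\in[k]$, define
$$O^y_{ij}=\frac1N\sum_{b\in Q}(\psi_y\otimes|i\rangle\langle j|)_b .$$

**Lemma 2 (Calibrate).** *There is an efficient blind procedure that acts on $(c+1)k^2s$ labelled registers and $k^2s$ trusted copies of each of $\psi_1,\dots,\psi_c$. It outputs positive semidefinite $k\times k$ matrices $B_0,\dots,B_c$ with $\operatorname{tr}B_0=1$ and $\sum_{y\ge1}B_y\preceq B_0$. At any later time, every set of $N\ge s$ unused registers satisfies*
$$O^y_{ij}\Phi\approx(B_y)_{ij}\Phi\qquad\text{for all }y,i,j.$$

*Proof.* Fix a Hilbert–Schmidt orthonormal basis of the Hermitian $k\times k$ matrices. For each $y$ and each basis element $H$, take $s$ labelled registers and measure $H$ on each label. If $y\ge1$, multiply the outcome by the $\pm1$ outcome of a swap test between the register and a fresh copy of $\psi_y$. This is an unbiased measurement of $\psi_y\otimes H$ with values in $[-1,1]$.

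Let $z_{y,H}$ be the average of the $s$ results, and let $O^y(H)=\sum_{ij}H_{ij}O^y_{ij}$. By symmetry, the number $\gamma=\langle(\psi_y\otimes H)_b(\psi_y\otimes H)_{b'}\rangle$, evaluated before the measurements, is the same for all $b\ne b'$. Thus
$$\langle z_{y,H}^2\rangle\le\gamma+2/s,\qquad\langle O^y(H)^2\rangle\le\gamma+2/N,\qquad\langle z_{y,H}O^y(H)\rangle=\gamma.$$
It follows that
$$\sum_{y,H}\big\langle(O^y(H)-z_{y,H})^2\big\rangle\le4(c+1)k^2/s.\tag{2}$$

Identify a tuple of Hermitian matrices $(B_y)$ with the vector of numbers $\sum_{ij}H_{ij}(B_y)_{ij}$. The procedure outputs the Euclidean projection of $z$ onto the convex set described in the statement.

Conditioned on $z$, the left side of (2) is a sum of variances plus the squared distance from $z$ to the vector of conditional means of the $O^y(H)$. That vector lies in the convex set, because $\sum_{y\ge1}\psi_y\preceq I$. So (2) remains true after the projection. Expanding $|i\rangle\langle j|$ in the basis gives the claim. Later operations on other systems do not change these expectations. ∎

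**Compress.** Let $Q$ be a set of $N\ge s$ unused registers, and let $a$ be a new register. Let $A^\dagger_{x,i}$ be the bosonic creation operator of the mode $|x\rangle\otimes|i\rangle$. Define
$$F=\sum_{i\in[k]}|i\rangle\otimes F_i,\qquad F_i=\frac1{\sqrt N}\sum_{x\in\{0,1\}^n}\langle x|_a\otimes A^\dagger_{x,i}.$$
This map absorbs $a$ into $Q$ and leaves an *output* in $\mathbb C^k$. For any $k\times k$ matrix $C$ acting on the output, the canonical commutation relations give
$$F^\dagger CF=\frac{\operatorname{tr}C}N+\frac1N\sum_{b\in Q}S_{ab}\otimes C_b^{\mathsf T},\qquad G_y:=F\psi_yF^\dagger=\sum_{ij}|i\rangle\langle j|\otimes O^y_{ij}.\tag{3}$$
Here $C_b^{\mathsf T}$ acts on the label of $b$. In $G_y$, the sum defining $O^y_{ij}$ runs over $N+1$ registers and keeps the factor $1/N$. In particular, $F^\dagger F=(k+\Sigma_a^Q)/N\preceq2$.

For $\tau\ge1/k$, put
$$K=(G_0+\tau)^{-1/2}F,\qquad W=K^\dagger K=I-N\tau\,(\Sigma_a^Q+k+N\tau)^{-1}.\tag{4}$$
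Then $0\preceq W\preceq I$. To *compress $a$ with $Q$* is to apply a two-outcome instrument whose Kraus operator for success is $K$. All $N+1$ registers remain in the pool.

Compression is blind and efficient. Up to the factor $\sqrt{k(N+1)/N}$, the map $F$ gives $a$ a label that is maximally entangled with the output, and then projects the $N+1$ labelled registers onto the symmetric subspace. This projection needs only controlled permutations. The operator $K$ is obtained by replacing each singular value $\sigma$ of $F$ with $\sigma/\sqrt{\sigma^2+\tau}$. This odd function is bounded by $1$ and is $\sqrt k$-Lipschitz, so singular value transformation [Gilyén et al., 2019] implements it in polynomial time.

The next lemma shows that all sets of unused registers, large or small, define the same coordinates. Let $J=(B_0+\tau)^{-1/2}$.

**Lemma 3.** *Let the state of $a$ be arbitrary, and let $b$ be any unused register. Let $Y$ be a $k\times k$ matrix that depends on the record. Let $Z$ be an operator that commutes with the record and acts neither on $a$ nor on the unused registers. If $\|Y\|,\|Z\|\le1$, then*

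*(a) $\langle K^\dagger YK\,Z\rangle\approx\langle S_{ab}\otimes(JYJ)_b^{\mathsf T}\,Z\rangle$,*

*(b) $\langle W\psi_yW\,Z\rangle\approx\langle S_{ab}\otimes(J^2B_yJ^2)_b^{\mathsf T}\,Z\rangle$, where $\psi_y$ acts on $a$.*

*Proof.* The commutation relations give $O^y_{ij}F_l=F_lO^y_{ij}+\delta_{jl}F_i\psi_y/N$. With Lemma 2, this yields $(O^y_{ij}-(B_y)_{ij})F_l\Phi\approx0$. Summing over $i,j,l$, we find that every matrix $C$ that depends on the record and has norm at most $\Lambda$ satisfies
$$\|(G_y-B_y)CF\Phi\|\le\Lambda k^{O(1)}/\sqrt s.\tag{5}$$
For $r\ge\tau$ we have $(G_0+r)^{-1}-(B_0+r)^{-1}=(G_0+r)^{-1}(B_0-G_0)(B_0+r)^{-1}$. Hence
$$\big\|\big[(G_0+r)^{-1}-(B_0+r)^{-1}\big]CF\Phi\big\|\le r^{-2}\Lambda k^{O(1)}/\sqrt s.\tag{6}$$

Insert (6) into the formula $X^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(X+t)^{-1}dt$. Since $\tau\ge1/k$, we obtain $K\Phi\approx JF\Phi$. The left side of (a) is therefore $\approx\langle F^\dagger JYJF\,Z\rangle$.

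For (b), write
$$W\psi_yW=F^\dagger(G_0+\tau)^{-1}G_y(G_0+\tau)^{-1}F.$$
Apply this operator to $\Phi$, and replace the three middle factors from right to left using (6), (5) and (6). The left side of (b) is then $\approx\langle F^\dagger J^2B_yJ^2F\,Z\rangle$.

In both cases we finish with (3). The trace term is at most $k^{O(1)}/N$. By symmetry, all unused registers $b$ give the same expectation. ∎

### 4.3 Online Verifier

Let $k=\lceil(20c/\epsilon)^2\rceil$, and let $s$ be a sufficiently large fixed power of $k$. For $T\ge T_0:=5k^5s^2$, put
$$\lambda=2T/k,\qquad u=\lambda/k,\qquad L=\lfloor u/(4s)\rfloor.$$

> **Protocol 1.** Divide the rounds into blocks of length $L$, the last one possibly shorter. In each block:
>
> 1. Discard the old labels and Trim. If fewer than $u$ registers remain, call the block *idle*. Otherwise Label.
> 2. Add $k^2s$ fresh trusted copies of each $\psi_y$ to the pool. Unless the block is idle, Calibrate with them and reserve $L$ groups of $s$ unused registers. The remaining $N$ unused registers form the *core*. Set $\tau=\ell/N$.
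> 3. In each round, add the prover's register to the pool. If the block is idle, answer $\bot$. Otherwise compress the register with the next group, using the parameter $\tau$. On success, measure the output with the effects $Y_y=JB_yJ$ for $y\in[c]$, and answer the outcome. Answer $\bot$ on failure and on the remaining outcome.

The measurement in step 3 is valid because $\sum_yY_y\preceq JB_0J\preceq I$.

**Theorem 2 (Online Verifier).** *For every $c\ge1$ and $\epsilon\in(0,\frac12)$ there is $m=(c/\epsilon)^{O(1)}$ with the following property. For all $n$ and $T$ there is a verifier that runs in time $\mathrm{poly}(n,T,c/\epsilon)$, uses $m$ copies of each of the unknown orthonormal states $|\psi_1\rangle,\dots,|\psi_c\rangle$, and achieves*
$$\frac1T\sum_{t=1}^T\mathrm{err}_t\le\epsilon$$
*against every prover.*

*Proof.* **Short streams.** Suppose that $T<T_0$. In each round, for $y=1,\dots,c$, test whether the register together with $k$ fresh copies of $\psi_y$ lies in the symmetric subspace. Answer the first $y$ that passes, or $\bot$ if none does.

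The symmetric projector fixes the component along $\psi_y$ and shrinks the norm of the orthogonal component by the factor $(k+1)^{-1/2}$. So, as an isometry, each test is within $\sqrt{2/k}$ of the ideal test. This gives $\mathrm{err}_t\le c\sqrt{2/k}\le\epsilon$ with at most $kT_0$ copies. From now on $T\ge T_0$, and we use Protocol 1.

**Resources.** There are at most $5k^2s$ blocks, so we use at most $5k^4s^2$ copies of each state. The number of arrivals is at most $2T=k\lambda$.

We have $u\ge10k^3s^2$. Within a block, calibration and the groups take at most $u/2$ labelled registers, and at most $u/2$ registers arrive. The height thus stays at most $k+u/2\le\lambda/4$, and (1) holds. In a block that is not idle, we have $s\le N\le2T$, so $\tau\ge1/k$. At most $u$ pool registers lie outside the core.

**One round.** Let $a$ be the register of round $t$, and let $\Phi$ be the state when it arrives. Let $W$ be the operator (4) *for the core*. In an idle block, let $W=0$.

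Fix $y\in[c]$ and an operator $Z$ on $E_t$ with $\|Z\|\le1$. Apply Lemma 3(a) to the current group with $Y=Y_y$, and Lemma 3(b) to the core. The two right sides coincide. So, for $s$ large enough, the real expectation of $\mathbf 1[y_t=y]\,Z$ is within $1/k$ of $\langle W\psi_yWZ\rangle$. In an idle block both are zero.

Next we compare the core with the whole pool. By (4), $I-W=\ell(\Sigma_a^{\rm core}+k+\ell)^{-1}$. The operators $\Sigma_a^{\rm pool}$ and $\Sigma_a^{\rm core}+k$ both preserve the subspace in which the labelled core is symmetric, and they differ by at most $2u$ in norm. The resolvent identity gives
$$\|(I-W-\ell R_a)\Phi\|\le2u\cdot\frac2\lambda=\frac4k.\tag{7}$$
In an idle block (7) holds as well, because $\|\Sigma_a^{\rm pool}\|\le2u$.

Put $e_{t,y}=\|\psi_y\,\ell R_a\Phi\|$. Since $\|W\|\le1$,
$$|\langle W\psi_yWZ\rangle-\langle\psi_yZ\rangle|\le2\|\psi_y(I-W)\Phi\|\le2e_{t,y}+8/k.$$
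Now maximize over $Z$. The real and ideal subnormalized states of $E_t$ for the answer $y$ are within $2e_{t,y}+9/k$ in trace norm. The discrepancy for $\bot$ is at most the sum of the others. Hence
$$\mathrm{err}_t\le\sum_{y\in[c]}(2e_{t,y}+9/k).$$

**All rounds.** Apart from arrivals and Trim, everything that $\mathbf V$ does to the pool is blind. Sum Lemma 1 for $\psi_y$ over all arrivals, and use $\ell\le2\lambda$:
$$\sum_te_{t,y}^2\le4\lambda^2\Big(\frac1\lambda+\frac{8k\lambda}{\lambda^3}\Big)=\frac{8T}k+32k\le\frac{9T}k.$$
By Cauchy–Schwarz, $\frac1T\sum_t\mathrm{err}_t\le c\,(6/\sqrt k+9/k)\le\frac34\epsilon$. ∎

We now apply the theorem to classification. Let $g:\{0,1\}^n\to[c]$ be the ground truth. The learner receives quantum examples $\sum_x\sqrt{\mathcal D(x)}|x,g(x)\rangle$ [Bshouty and Jackson, 1995].

In each test round, the adversary either lets a fresh $|\psi_{\mathcal D}\rangle$ through, which makes the round *clean*, or substitutes any register. A referee measures the value of $g$ on the register, and nothing else. It keeps this true label and passes the register to the learner. The learner *loses* the round if it predicts a wrong label, or if it abstains in a clean round.

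**Corollary 1.** *An efficient learner with $(c/\epsilon)^{O(1)}$ quantum examples loses at most $\epsilon T$ rounds in expectation, for every $n$, $T$, $\mathcal D$, $g$ and every adaptive adversary.*

*Proof.* Measuring the label of a training example yields $y$ and the state $|\psi_y\rangle\propto\sum_{g(x)=y}\sqrt{\mathcal D(x)}|x\rangle$. These states are orthonormal. Let $m_0$ be the number of copies that Theorem 2 needs for error $\epsilon/2$. Keep the classes that receive at least $m_0$ copies.

Take $O(\frac c\epsilon(m_0+\log\frac c\epsilon))$ examples. By the Chernoff bound, all classes of mass at least $\epsilon/(4c)$ are kept, except with probability $\epsilon/4$. The expected mass of the dropped classes is thus at most $\epsilon/2$.

The ideal measurement for the kept classes never returns a wrong label. In a clean round it abstains only on a dropped class. Now apply Theorem 2, treating the referee as part of the prover. ∎

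With classical examples no such learner exists, even without an adversary, as a random $g$ shows. The corollary relies on clean test examples being coherent. It gives no bound on abstentions if the environment has recorded $x$.

### 4.4 Sampling Verifier

Now $\mathbf V$ holds $m$ copies of a single state $|\psi\rangle$ and receives $T$ registers. It then aborts or outputs $M$ registers. A prover is *$p$-honest* if at least $pT$ of its registers are copies of $|\psi\rangle$. It chooses their positions, possibly at random, and the joint state of the other registers is arbitrary.

Let $C$ be a large absolute constant and $\kappa$ a small one. Put
$$k=\Big\lceil\frac C{p\eta^2}\Big\rceil,\qquad\alpha=\frac1{pk},\qquad m=\Big\lceil\frac k\alpha\Big\rceil,\qquad\lambda=\frac Tk,\qquad M=\lfloor\kappa pT\rfloor.$$
Let $s$ be a sufficiently large fixed power of $k$, and assume $T\ge5k^3s^2$.

> **Protocol 2.**
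>
> 1. Add each incoming register to the pool and Trim. At the end, abort if fewer than $\lambda$ registers remain. Otherwise Label.
> 2. Calibrate with $c=0$, which needs no trusted copies, and call the resulting matrix $\Gamma$. Set aside $2k^2s$ spare registers and $m$ groups of $s$ registers. The remaining $N$ unused registers form the core. Set $\tau=\ell/N$.
> 3. Compress each trusted copy with its own group. Abort if more than $200\alpha m$ compressions fail. Otherwise apply Fact 2 to the outputs, obtaining $\hat v$.
> 4. Let $\Pi$ be the projector onto $(\Gamma+\tau)^{-1/2}\hat v$. Measure $\{\Pi^{\mathsf T},I-\Pi^{\mathsf T}\}$ on every label in the core. Output the first $M$ registers whose labels pass, and abort if there are fewer.

**Theorem 3 (Sampling Verifier).** *Let $p\in(0,1]$ and $\eta\in(0,\frac12)$. For every $n$, every $|\psi\rangle$ and every $T\ge\mathrm{poly}(1/(p\eta))$, Protocol 2 runs in polynomial time, uses $m=O(1/(p\eta^4))$ trusted copies, and has $M=\Omega(pT)$. It satisfies:*

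- *(Completeness) Every $p$-honest prover is accepted with probability at least $9/10$.*
- *(Soundness) For every prover and every $j\le M$, the probability that $\mathbf V$ accepts and its $j$-th output fails the test $\{\psi,I-\psi\}$ is at most $\eta^2$.*

*Proof.* Condition (1) holds during step 1. If step 1 does not abort, at most $4k^2s$ labelled registers lie outside the core. Then $N\ge\lambda/2$ and $1/k\le\tau\le4$.

Below, $\xi$ denotes an error of the form $k^{O(1)}s^{-\Omega(1)}$ that may change from line to line. We choose $s$ so that every such error is at most $k^{-3}$. Note that $m\le k^2$ and $\alpha\ge1/k$.

For the analysis, imagine that the spare registers are calibrated with $c=1$, using imaginary copies of $\psi$. This does not affect the protocol. Add the resulting matrices $B_0,B_1$ to the record, and let $J=(B_0+\tau)^{-1/2}$.

**The matrix $B_1$ is nearly of rank one.** Let $\nu=N\sum_iO^1_{ii}$ count the core registers in the state $\psi$. On the symmetric subspace,
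$$\sum_{ij}(O^1_{ij})^\dagger O^1_{ij}=\nu(\nu+k-1)/N^2.$$
Lemma 2 therefore gives $\mathbb E\operatorname{tr}(B_1^2)\approx\mathbb E(\operatorname{tr}B_1)^2$. Let $\beta\beta^\dagger$ be the top term in the spectral decomposition of $B_1$. Then
$$\|B_1-\beta\beta^\dagger\|_1^2\le(\operatorname{tr}B_1)^2-\operatorname{tr}(B_1^2),$$
so $\mathbb E\|B_1-\beta\beta^\dagger\|_1\le\xi$. Put $v=J\beta$. Since $vv^\dagger\preceq JB_0J\preceq I$, the number $\phi=1-\|v\|^2$ lies in $[0,1]$.

**Step 3.** If $a$ is in the state $\psi$, the right side of Lemma 3(a) equals $\langle(\psi\otimes(JYJ)^{\mathsf T})_bZ\rangle$. Average over $b$ and apply Lemma 2. For any group, and also for the core, we get
$$\langle K^\dagger YK\,Z\rangle=\langle v^\dagger Yv\;Z\rangle\pm\xi.\tag{8}$$
Let $Y$ range over the matrix units, and $Z$ over the operators on the record and the earlier outputs. A hybrid argument over the $m$ compressions shows the following, up to $\xi$ in trace distance. Given the record, each compression independently fails with probability $\phi$, and otherwise outputs $v/\|v\|$.

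Let $\mathcal A$ be the event that steps 1–3 do not abort, and let $e=1-|\hat v^\dagger v|^2$. Then $e$ is at most $\phi$ plus the infidelity of the tomography. If $\phi>400\alpha$, Chebyshev's inequality bounds the probability of passing step 3 by $4/(m\phi)$. On $\mathcal A$, the tomography receives at least $m/2$ copies. Thus
$$\mathbb E[\mathbf 1_{\mathcal A}\,e]\le400\alpha+4/m+O(k/m)+\xi\le C_1\alpha\tag{9}$$
for an absolute constant $C_1\ge400$ that does not depend on $C$. We fix $C=200C_1$ and $\kappa=1/(100C_1)$.

**Step 4.** Let $w=J\hat v$. Then $w^\dagger B_0w+\tau\|w\|^2=1$ and $|w^\dagger\beta|^2=1-e$. Consequently
$$1-e\le w^\dagger B_1w\le w^\dagger B_0w\le1,\qquad 1/5\le\|w\|^2\le e/\tau.$$

Let $N_1$ be the number of core registers that pass. Imagine testing each of them for $\psi$, and let $N_2$ be the number that pass this test too. The ratios $N_1/N$ and $N_2/N$ are the measured values of $\sum_{ij}\Pi_{ji}O^0_{ij}$ and $\sum_{ij}\Pi_{ji}O^1_{ij}$.

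By Lemma 2 and Markov's inequality, except with probability $\xi$, these ratios are within $\xi$ of $\operatorname{tr}(\Pi B_0)$ and $\operatorname{tr}(\Pi B_1)$. Likewise $\|\Gamma-B_0\|\le\xi$, since both matrices approximate the same observables of the core. Then $\Pi$ is within $\xi$ of $ww^\dagger/\|w\|^2$. So, except with probability $\xi$, on $\mathcal A$ we have
$$\frac{N_1}N\le\frac1{\|w\|^2}+\xi,\qquad\frac{N_2}N\ge\frac{1-e}{\|w\|^2}-\xi.\tag{10}$$

**Completeness.** Condition on the positions of the honest registers. Let $\Psi_t$ be the potential after $t$ arrivals and the Trims that follow them. Put $d_t=\Psi_t-8t/\lambda^3$. By Lemma 1, $d_t$ does not increase.

If the next register $a$ is honest, then $\|\psi R_a\Phi\|\ge\langle R_a\rangle=\Psi_t$. As long as the $d_t$ are positive, this gives $d_{t+1}\le d_t-d_t^2$, and hence $1/d_{t+1}\ge1/d_t+1$. Therefore $d_T\le1/(pT)$ and $\Psi_T\le2/(pT)$. For a fresh register $a$ in the state $\psi$, we conclude that
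$$\langle\ell R_a\rangle\le2\lambda\Psi_T\le4\alpha.$$

If fewer than $\lambda$ registers remain, then $\ell R_a\succeq1/2$. So step 1 aborts with probability at most $8\alpha$. Otherwise, the argument for (7) shows that $I-W$, taken for the core, is within $2(4k^2s+k)/\lambda\le\xi$ of $\ell R_a$.

By (8) with $Y=I$, the expectation of $\phi$, counted as zero after an abort in step 1, is at most $4\alpha+\xi\le5\alpha$. So step 3 aborts with probability at most $1/40+\xi$. By (9), the probability that $\mathcal A$ holds and $e>40C_1\alpha$ is at most $1/40$.

In the remaining case $e\le1/2$, and (10) gives
$$N_1\ge N_2\ge\frac{N\tau}{80C_1\alpha}-\xi N\ge\frac{pT}{80C_1}-\xi T\ge M.$$
The total probability of aborting is at most $8\alpha+1/20+\xi<1/10$.

**Soundness.** Inequalities (9) and (10) hold for every prover. By (10), $N_2\ge(1-e)N_1-2\xi N$. On acceptance, $N/N_1\le T/M\le k$, so $1-N_2/N_1\le e+\xi$.

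The registers that pass step 4 are in a permutation-invariant state. The probability in the statement therefore equals
$$\mathbb E\big[\mathbf 1_{\rm acc}(1-N_2/N_1)\big]\le C_1\alpha+\xi\le2C_1\alpha<\eta^2.\qquad∎$$

**Corollary 2.** *Let $\psi=\psi_{\mathcal D}$, and measure the outputs in the computational basis to obtain $x_1,\dots,x_M$. Let $\mathcal D_j$ be the law of $x_j$ given acceptance and $x_1,\dots,x_{j-1}$. For every prover and every $j$,*
$$\mathbb E\big[\mathbf 1_{\rm acc}\,d_H^2(\mathcal D_j,\mathcal D)\big]\le\eta^2.\tag{11}$$
*Moreover, every fixed classifier $f$ with risk $r$ under $\mathcal D$ satisfies*
$$\mathbb P[\text{accept and }f(x_j)\ne g(x_j)]\le(\sqrt r+\eta)^2.$$

*Proof.* Suppose that measuring a state $\sigma$ yields the law $\mathcal D'$. Then $|\sigma_{xx'}|\le\sqrt{\mathcal D'(x)\mathcal D'(x')}$, which gives $d_H^2(\mathcal D',\mathcal D)\le1-\langle\psi|\sigma|\psi\rangle$. Apply this to the conditional state of the $j$-th output and average to get (11).

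For the second claim, let $E$ project the $j$-th output onto the strings that $f$ misclassifies, and let $\Phi'$ be the accepting part of $\Phi$. Then $\|E\Phi'\|\le\|E\psi\Phi'\|+\|(I-\psi)\Phi'\|\le\sqrt r+\eta$. ∎

### 4.5 Lower Bounds

The number of trusted copies in Theorem 3 is optimal, even for an unbounded verifier that only has to output classical samples.

**Theorem 4.** *Let $p\le1/8$, $\eta\le1/16$, $2^n\ge1/(p\eta^2)$, $T\ge12/p$ and $M\ge1/(p\eta^6)$. Suppose that, for every $\mathcal D$, a verifier with $m$ copies of $|\psi_{\mathcal D}\rangle$ accepts every $p$-honest prover with probability at least $9/10$, and outputs $M$ samples that satisfy (11). Then $m=\Omega(1/(p\eta^4))$.*

*Proof.* Put $\theta=120\eta^2\le1/2$ and $k=\lfloor1/(16p\theta)\rfloor\ge1$. Choose $2k+1$ strings, and name them $0$ and $(i,b)$ for $i\in[k]$ and $b\in\{0,1\}$. For $z\in\{0,1\}^k$, let $\mathcal D^z$ give mass $1-\theta$ to $0$ and mass $\theta/k$ to each $(i,z_i)$. Let $\psi^z$ be the corresponding state.

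**A stream that is independent of $z$.** Let
$$\rho=\frac12|0\rangle\langle0|+\frac1{4k}\sum_{i,b}|i,b\rangle\langle i,b|.$$
We have $\langle\psi^z|\rho^{-1}|\psi^z\rangle\le2+4k\theta\le1/(2p)$. Hence $\rho=2p\,\psi^z+(1-2p)\sigma^z$ for some state $\sigma^z$.

Consider the prover that, independently in each position, sends $\psi^z$ with probability $2p$ and $\sigma^z$ otherwise. Its stream is $\rho^{\otimes T}$ for every $z$. By the Chernoff bound, this stream is within trace distance $e^{-pT/4}\le1/20$ of the stream of a $p$-honest prover.

**The samples reveal $z$.** Run the verifier with that $p$-honest prover. Merge all unnamed strings into one symbol. Let $\hat{\mathcal D}$ be the empirical law of the samples, and let $\bar{\mathcal D}=\frac1M\sum_j\mathcal D_j$. Given acceptance, $\hat{\mathcal D}-\bar{\mathcal D}$ is an average of martingale differences, so
$$\mathbb E\|\hat{\mathcal D}-\bar{\mathcal D}\|_1\le\sqrt{(2k+2)/M}\le\eta^2.$$
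Convexity, (11) and the triangle inequality give $\mathbb E[\mathbf 1_{\rm acc}\,d_H^2(\hat{\mathcal D},\mathcal D^z)]\le3\eta^2$.

Guess $z_i$ according to which of $(i,0)$ and $(i,1)$ is more frequent. Each wrong guess contributes at least $\frac12\min_t[(t-\sqrt{\theta/k})^2+t^2]=\theta/(4k)$ to $d_H^2(\hat{\mathcal D},\mathcal D^z)$. We now account for aborts and return to the stream $\rho^{\otimes T}$. The expected fraction of wrong guesses is at most
$$12\eta^2/\theta+1/10+1/20=1/4.$$

**Conclusion.** Let $z$ be uniform. Only the trusted copies depend on $z$, and flipping one bit of $z$ gives a state with overlap $1-\theta/k$. By Helstrom's bound, each guess is wrong with probability at least $\frac12(1-\sqrt{2m\theta/k})$. Hence $m\ge k/(8\theta)=\Omega(1/(p\eta^4))$. ∎

Finally, we show that the average in Theorem 2 cannot be replaced by a maximum. Under that stronger requirement, the quadratic lifetime found by Bartlett et al. [2006] limits every verifier in high dimension.

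**Theorem 5.** *Let $c=1$. If a verifier achieves $\mathrm{err}_t\le1/10$ for every $t$, every $|\psi\rangle$ and every prover, then $m=\Omega(\min(\sqrt T,2^n))$.*

*Proof.* Let $d=2^n$, and let $|\psi\rangle$ be Haar random. Prover $0$ sends only maximally mixed registers. For $j\in[T]$, prover $j$ does the same, except that it sends $\psi$ in round $j$. Let $\rho_j$ be the average joint state of the trusted registers $U$ and the stream.

The $r$-th moment of a Haar random state is the normalized projector onto the symmetric subspace of $r$ registers. Hence $\rho_0$ is proportional to a projector, it commutes with every $\Sigma_j^U$, and
$$\rho_j=\frac d{d+m}(I+\Sigma_j^U)\rho_0.$$

Under every $\rho_j$, the stream by itself is maximally mixed. Its shape then satisfies $\mathbb E\mu_1\le T/d+2\sqrt T$ [O'Donnell and Wright, 2016]. Let $\Lambda$ project the stream onto the shapes with $\mu_1\le h:=100(T/d+2\sqrt T)$. By Markov's inequality, $\operatorname{tr}(\Lambda\rho_j)\ge0.99$.

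For $Q\subseteq[T]$ we have $\sum_{j\in Q}\Sigma_j^U=\sum_{i\in U}\Sigma_i^Q$. Since $\Lambda$ commutes with $\rho_0$, Fact 1(i) gives
$$\sum_{j\in Q}\Lambda\rho_j\Lambda\preceq(|Q|+mh)\rho_0.$$

Against these provers the verifier is a measurement $\{E_Q\}$, where $Q$ is the set of rounds with answer $1$. Under $\rho_0$, the expectation of $|Q|/T$ is at most $1/10+1/d\le0.6$. Under $\rho_j$, the event $j\in Q$ has probability at least $0.9$. So under $\Lambda\rho_j\Lambda$ it has weight at least $(\sqrt{0.9}-0.1)^2>0.7$. Therefore
$$0.7\le\frac1T\sum_Q\operatorname{tr}\Big(E_Q\sum_{j\in Q}\Lambda\rho_j\Lambda\Big)\le0.6+\frac{mh}T,$$
and $m\ge T/(10h)=\Omega(\min(\sqrt T,d))$. ∎

## 5 Future Work

In the quantum model, robustness to arbitrary test examples requires neither a generative model nor a restricted concept class. A training set of constant size is enough.

Three questions remain open. First, the optimal dependence on $\epsilon$ in Theorem 2 is unknown. Second, our verifier's memory grows linearly with $T$, and we do not know whether polylogarithmically many registers suffice. Third, our protocols assume exact pure training states and a noiseless memory. Tolerating partly decohered examples is the main step needed before the model can describe physical data sources.
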